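# Linear Excitatory Transmission between Neuron Populations: Asymptotically Sharp Worst-Case Bounds for a Message Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

In Nilsson's theory of neuron populations, operations on convex cones survive transmission when the transmission map is nearly an isometry on the subspace of messages. A random signed matrix achieves distortion $\rho$ on a $d$-dimensional subspace with $O(d/\rho^2)$ target neurons, and a signed matrix fitted to the subspace needs only $d$. We ask how many are needed when the matrix may be fitted but must be non-negative.

With $m$ target neurons, where $d\le m=o(d^2)$, the best distortion that can be guaranteed for every subspace is
$$(1+o(1))\,\frac{2\sqrt{dm}}{d+m}.$$
The upper bound follows from the sparsification theorem of Batson, Spielman and Srivastava. Our contribution is the matching lower bound, which holds against arbitrary non-negative mixing. It also shows that their constant is asymptotically optimal for general families of vectors.

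For bounded $m/d$, the limit persists under inhibition if each neuron's relative excess of excitation is much larger than $1/\sqrt d$. An excess of $1/(5\sqrt d)$ permits exact transmission with $d$ neurons. We also determine the exact worst-case projection error caused by a given distortion.

**Significance statement:** Learning might be expected to make a neural pathway much narrower than a randomly wired one. For linear excitatory pathways carrying high-dimensional messages, this expectation fails in the worst case. The best possible weights only recover the performance of random weights of both signs. At fixed accuracy, inhibition removes the obstacle only when it almost cancels the excitation.

**MSC 2020 terms:** Neural biology [92C20], Random matrices [60B20], Positive matrices and cones of matrices [15B48].

## 1 Introduction

### 1.1 The price of excitation

Nilsson (2023) represents the information in a neuron population by a convex cone of messages and treats populations as operators on such cones. For this description to hold across populations, the connecting pathways must approximately preserve projections. His Sect. 4.6 derives this preservation from approximate isometry on a message subspace. It then notes that random constructions achieve such an isometry with $O(d/\rho^2)$ target neurons, but that their matrices need not be sparse or non-negative.

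This leaves the true cost open. Non-negativity could make transmission more expensive. Plasticity could make it much cheaper, since a pathway need only serve the subspace that it actually carries. We show that, in the worst case and to leading order, the two effects cancel.

### 1.2 A simple transmission model

Let $n$ source axons carry messages in a $d$-dimensional subspace $S\subseteq\mathbb R^n$. Transmission to $m$ neurons is described by a matrix $M\in\mathbb R^{m\times n}$, which is *excitatory* if its entries are non-negative. The *distortion* $\rho(M,S)$ is the least $\rho\in[0,1]$ for which some $\alpha>0$ satisfies
$$(1-\rho)\alpha\|\mathbf u\|^2\le\|M\mathbf u\|^2\le(1+\rho)\alpha\|\mathbf u\|^2,\qquad \mathbf u\in S. \tag{1}$$
This is Nilsson's condition. We allow $M$ to depend on $S$ in any way. For $m\ge d$, put
$$\rho_*(d,m)=\frac{2\sqrt{dm}}{d+m}.$$
A Gaussian matrix has extreme singular values close to $\sqrt m\pm\sqrt d$ on a fixed subspace of large dimension, so its distortion is close to $\rho_*$.

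### 1.3 The obstruction

Our hard subspace is spanned by the uniform baseline $\mathbf 1=(1,\ldots,1)^T$ and $d-1$ random patterns. Since it contains $\mathbf 1$, it has a basis of strictly positive rate vectors.

The proof compares two exponents. A fixed map improves on $\rho_*$ by a constant factor with probability at most $e^{-cd^2}$, even if a small fraction of the eigenvalues is ignored. On the other hand, an excitatory map must have small total weight in order to transmit the baseline correctly. When $n$ is proportional to $m=o(d^2)$, this leaves only $e^{o(d^2)}$ effectively different maps, which is too few.

### 1.4 Outline of the paper

Sect. 2 relates distortion to projection error and gives the upper bound. Sect. 3 studies a fixed map on a random subspace. Sect. 4 proves the main lower bound, and Sect. 5 adds inhibition. Sect. 6 collects the results, Sect. 7 discusses earlier work and limitations, and Sect. 8 concludes.

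For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms. The nuclear norm is the sum of the singular values, $\preceq$ is the positive semidefinite order, and logarithms are natural.

## 2 Distortion and its achievable values

### 2.1 Distortion determines the projection error

Assume that $\rho=\rho(M,S)<1$. For a closed convex cone $b\subseteq S$ and a point $\mathbf x\in S$, let $\mathbf p=P_b\mathbf x$ be the nearest point of $b$. Define $\mathbf q\in b$ by $M\mathbf q=P_{Mb}(M\mathbf x)$. Then $\|\mathbf q-\mathbf p\|$ is the error, in source coordinates, of both the transmitted projection and the transmitted residual.

Nilsson bounds this error by $\sqrt{2\rho/(1-\rho)}\,\operatorname{dist}(\mathbf x,b)$. The exact constant is linear in $\rho$ near zero.

**Proposition 1.** *We have*
$$\|\mathbf q-\mathbf p\|\le\frac{\rho}{\sqrt{1-\rho^2}}\operatorname{dist}(\mathbf x,b).$$
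*For every $M$ and $S$ with $0<\rho<1$, equality holds for some ray $b$ and some $\mathbf x\notin b$.*

*Proof.* Let $Q$ be the symmetric operator on $S$ with quadratic form $\|M\mathbf u\|^2/\alpha$. Its extreme eigenvalues are $1\pm\rho$. Put $\mathbf h=\mathbf q-\mathbf p$ and $\mathbf z=\mathbf x-\mathbf p$, and assume that $\mathbf h\ne\mathbf 0$. The variational inequalities for the two projections give
$$\langle\mathbf z,\mathbf h\rangle\le0,\qquad\langle\mathbf z-\mathbf h,Q\mathbf h\rangle\ge0.$$
With $\lambda=\langle\mathbf h,Q\mathbf h\rangle/\|\mathbf h\|^2>0$, it follows that
$$\lambda\|\mathbf h\|^2\le\langle\mathbf z,Q\mathbf h-\lambda\mathbf h\rangle\le\|\mathbf z\|\,\|\mathbf h\|\sqrt{\rho^2-(\lambda-1)^2}.$$
The bound follows because
$$\frac{\lambda^2\rho^2}{1-\rho^2}-\bigl[\rho^2-(\lambda-1)^2\bigr]=\frac{(\lambda-1+\rho^2)^2}{1-\rho^2}\ge0.$$

For equality, let $\mathbf e_\pm$ be unit eigenvectors for $1\pm\rho$, and put $t_\pm=\sqrt{(1\pm\rho)/2}$. Let $b$ be the ray through $\mathbf v=t_-\mathbf e_++t_+\mathbf e_-$, and let $\mathbf x=t_+\mathbf e_+-t_-\mathbf e_-$. Then $\mathbf p=\mathbf 0$, $\operatorname{dist}(\mathbf x,b)=1$, and $\mathbf q=\rho(1-\rho^2)^{-1/2}\mathbf v$. ∎

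A lower bound on distortion is therefore also a lower bound on the worst-case error of pointwise projection and rejection.

### 2.2 Transmission with one synapse per neuron

Batson et al. (2012) proved the following. If vectors $\mathbf v_i\in\mathbb R^d$ satisfy $\sum_i\mathbf v_i\mathbf v_i^T=I$ and $m>d$, then there are weights $w_i\ge0$, at most $m$ of them non-zero, such that
$$I\preceq\sum_iw_i\mathbf v_i\mathbf v_i^T\preceq\frac{m+d+2\sqrt{md}}{m+d-2\sqrt{md}}\,I. \tag{2}$$

**Proposition 2.** *For every $d$-dimensional $S$ and every $m\ge d$, there is an excitatory $M$, with at most one non-zero entry per row, such that $\rho(M,S)\le\rho_*(d,m)$. If $m\ge d(d+1)/2$, distortion zero is possible.*

*Proof.* The first claim is trivial for $m=d$. Otherwise, apply (2) to the rows $\mathbf v_i^T$ of a matrix $V$ whose columns form an orthonormal basis of $S$. Give $M$ one row $\sqrt{w_i}\,\mathbf e_i^T$ for each non-zero weight, and pad with zero rows.

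For the second claim, use Carathéodory's theorem in the space of symmetric matrices. It writes $I$ as a non-negative combination of at most $d(d+1)/2$ of the matrices $\mathbf v_i\mathbf v_i^T$. ∎

This construction uses no convergence of axons. For some subspaces, convergence helps greatly.

**Example 1** (A subspace without baseline). If $S\perp\mathbf 1$, add $1$ to every entry of $V^T$. The resulting matrix is excitatory, has $d$ rows, and is an exact isometry on $S$.

## 3 A fixed map on a random subspace

Throughout this section, $n\ge m\ge r$, and $G$ is an $n\times r$ matrix of independent standard Gaussian entries, with rows $\mathbf g_i^T$. We write
$$y=\frac rm,\qquad\rho_r=\rho_*(r,m)=\frac{2\sqrt y}{1+y},\qquad\text{so that}\quad\sqrt y\le\rho_r\le2\sqrt y.$$

### 3.1 Some standard facts

**(F1) Weyl's inequalities** (Horn and Johnson, 2012). Suppose that $E$ is the sum of a symmetric matrix of rank at most $k$ and a symmetric matrix of norm at most $t$. Then at most $k$ eigenvalues of $E$ exceed $t$ in absolute value. If a symmetric matrix $A$ has $N$ eigenvalues $\ge u$, then $A+E$ has at least $N-k$ eigenvalues $\ge u-t$.

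**(F2) Gaussian concentration** (Maurey, 1991). If $T$ is a closed set of matrices with $\Pr(G\in T)>0$, then, in Frobenius distance,
$$\Pr\bigl(\operatorname{dist}(G,T)>t\bigr)\le e^{-t^2/4}/\Pr(G\in T).$$

**(F3) Gaussian tails.** With probability at least $1-2e^{-r/2}$, all singular values of $G$ lie within $2\sqrt r$ of $\sqrt n$ (Davidson and Szarek, 2001). Also, $\Pr(|\chi_r^2-r|>\mu r)\le2e^{-r\mu^2/8}$ for $0<\mu\le1$.

**(F4) Equal weights.** Let $\Lambda_0$ be a uniformly chosen eigenvalue of $m^{-1}\sum_{i\le m}\mathbf g_i\mathbf g_i^T$. If $r\to\infty$ and $y$ converges, then $(\Lambda_0-1-y)/\sqrt y$ converges in distribution to a law with positive density on $(-2,2)$. This is due to Marchenko and Pastur (1967) when $\lim y>0$, and to Bai and Yin (1988) when $\lim y=0$.

Since $y$ ranges over a subset of $[0,1]$, passing to subsequences makes (F4) uniform. For each $\varepsilon\in(0,1)$ there is $p_0\in(0,1)$ such that, for all large $r$, all $m\ge r$, and both signs,
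$$\Pr\bigl(\pm(\Lambda_0-1-y)\ge(2-\varepsilon/2)\sqrt y\bigr)\ge p_0. \tag{3}$$

### 3.2 Moments of the mean spectrum

For a fixed symmetric $n\times n$ matrix $B$, let $\Lambda_B$ be a uniformly chosen eigenvalue of $G^TBG$. Its distribution includes the randomness of $G$. Put
$$s_B=\sqrt{r+1}\,\|B\|_F.$$

By rotation invariance, $G^TBG-(\operatorname{tr}B)I$ is distributed as $\sum_iw_iZ_i$, where the $w_i$ are the eigenvalues of $B$ and $Z_i=\mathbf g_i\mathbf g_i^T-I$. The $Z_i$ are independent and have mean zero. Direct calculation gives
$$\mathbb EZ_i^2=(r+1)I,\qquad\mathbb E\operatorname{tr}Z_i^3=r^3+3r^2+4r,$$
and $\mathbb E\operatorname{tr}Z_i^4\le2r^4$ for large $r$.

When a power of the sum is expanded, every term in which some index occurs exactly once has mean zero. Using also $\operatorname{tr}(Z_iZ_jZ_iZ_j)\le\operatorname{tr}(Z_i^2Z_j^2)$, we obtain, for large $r$,
$$\begin{aligned}
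&\mathbb E\Lambda_B=\operatorname{tr}B,\qquad\operatorname{Var}\Lambda_B=s_B^2,\\
&\mathbb E(\Lambda_B-\operatorname{tr}B)^3\ge0\quad\text{if }B\succeq0,\\
&\mathbb E(\Lambda_B-\operatorname{tr}B)^4\le3s_B^4+2r^3\|B\|^2\|B\|_F^2.
\end{aligned} \tag{4}$$

### 3.3 From the mean spectrum to almost every spectrum

In this subsection, we show that mass in the mean spectrum appears in the actual spectrum, except with probability exponentially small in $r^2$.

**Lemma 1.** *Let $0<\delta<1$, and suppose that $\Pr(\Lambda_B\ge u)\ge p$. Except with probability $(4/\delta)e^{-\delta^5r^2/2304}$, the matrix $G^TBG$ has at least $(p-\delta)r$ eigenvalues $\ge u-\delta s_B$.*

*Proof.* We may assume that $p>\delta$. Write $s=s_B$. Let $T$ be the set of matrices $G_0$ such that $G_0^TBG_0$ has at least $(p-\delta/2)r$ eigenvalues $\ge u$, and $\|BG_0\|_F\le2s/\sqrt\delta$.

The number of eigenvalues $\ge u$ is at most $r$ and has mean at least $pr$. The first condition therefore holds with probability at least $\delta/2$. The second fails with probability at most $\delta/4$, since $\mathbb E\|BG\|_F^2\le s^2$. Hence $\Pr(G\in T)\ge\delta/4$.

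Put $\theta=\delta^{5/2}/24$. By (F2), outside the stated exceptional probability, $G=G_0+\Delta$ with $G_0\in T$ and $\|\Delta\|_F\le\theta r$.

Let $\ell=\lfloor\delta r/4\rfloor$. Separating the $\ell$ eigenvalues of largest absolute value gives $B=B'+B''$, where
$$\operatorname{rank}B'\le\ell,\qquad\|B''\|\le\frac{\|B\|_F}{\sqrt{\ell+1}}\le\frac{2s}{r\sqrt\delta}.$$
Now
$$G^TBG-G_0^TBG_0=\Delta^TB'\Delta+\bigl[\Delta^TBG_0+G_0^TB\Delta+\Delta^TB''\Delta\bigr].$$
The first term has rank at most $\ell$. The bracket has nuclear norm at most
$$2\|\Delta\|_F\|BG_0\|_F+\|B''\|\,\|\Delta\|_F^2\le6\theta rs/\sqrt\delta.$$
It is therefore a matrix of rank at most $\ell$ plus a matrix of norm at most $24\theta s/\delta^{3/2}=\delta s$. Since $2\ell\le\delta r/2$, (F1) completes the proof. ∎

Applying the lemma to $-B$ gives the corresponding statement for lower tails. Together with Chebyshev's inequality, the two statements show that, except with twice the probability above,
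$$\text{all but at most }4\delta r\text{ eigenvalues of }G^TBG\text{ lie within }2s_B/\sqrt\delta\text{ of }\operatorname{tr}B. \tag{5}$$

### 3.4 No fixed weighting has a narrower spectrum

The next lemma places no restriction on the size or shape of the weights.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $c_0\in(0,1)$ with the following property. Let $r\ge1/c_0$, and let $W\succeq0$ be a fixed $n\times n$ matrix of rank at most $m$. With probability at least $1-e^{-c_0r^2}$, at least $c_0r$ eigenvalues $\lambda$ of $G^TWG$ satisfy*
$$|\lambda-1|>(1-\varepsilon)\rho_r.$$

*Proof.* Put $\rho=(1-\varepsilon)\rho_r$. With $p_0$ from (3), define
$$a=\frac{\varepsilon}{20},\qquad p=\Bigl(\frac{a\varepsilon p_0}{2}\Bigr)^2,\qquad\delta=\frac{1}{512\,(3+8/p)^3},\qquad\ell=\Bigl\lceil\frac{pr}{4}\Bigr\rceil.$$
Note that $\delta\le p/4\le a\varepsilon/2$.

Let $w_1\ge w_2\ge\cdots$ be the eigenvalues of $W$. If $w_\ell=0$, then more than half of the eigenvalues of $G^TWG$ vanish, and the claim holds.

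Otherwise, replace each $w_i$ by $\min(w_i,w_\ell)$ and write the resulting matrix as $\tau B$, with $\operatorname{tr}B=1$. Then $B\succeq0$ has rank at most $m$, and
$$W-\tau B\succeq0,\qquad\operatorname{rank}(W-\tau B)<\frac{pr}{4},\qquad\|B\|^2\le\frac{\|B\|_F^2}{\ell}. \tag{6}$$

Write $s=s_B$. We shall find numbers $v_\pm$ such that
$$\Pr(\Lambda_B\ge v_+)\ge2\delta,\qquad\Pr(\Lambda_B\le v_-)\ge p, \tag{7}$$
and such that $u_\pm=v_\pm\mp\delta s$ satisfy
$$u_+-u_->\rho\,(u_++u_-). \tag{8}$$

*Case 1: $as\le\sqrt y$.* For convex $f$, the function $A\mapsto\operatorname{tr}f(A)$ is convex on symmetric matrices. Hence
$$(t_1,\ldots,t_m)\mapsto\mathbb E\operatorname{tr}f\Bigl(\sum_{i\le m}t_i\mathbf g_i\mathbf g_i^T\Bigr)$$
is convex and invariant under permutations. On $\sum t_i=1$ it is minimized by equal weights. Thus $\mathbb Ef(\Lambda_B)\ge\mathbb Ef(\Lambda_0)$.

Take $v_\pm=1+y\pm(2-\varepsilon)\sqrt y$, and let $f(\lambda)$ be either $\max(\lambda-v_+,0)$ or $\max(v_--\lambda,0)$. By (3),
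$$\mathbb Ef(\Lambda_B)\ge p_0\varepsilon\sqrt y/2.$$
Since $v_-\le1\le v_+$, we also have $\mathbb Ef(\Lambda_B)^2\le s^2\le y/a^2$. The Cauchy–Schwarz inequality gives $\Pr(f(\Lambda_B)>0)\ge p$, which proves (7). Moreover,
$$u_+-u_-\ge(4-3\varepsilon)\sqrt y>4(1-\varepsilon)\sqrt y=\rho\,(u_++u_-).$$

*Case 2: $as>\sqrt y$.* Put $X=(\Lambda_B-1)/s$. By (4) and (6),
$$\mathbb EX=0,\qquad\mathbb EX^2=1,\qquad\mathbb EX^3\ge0,\qquad\mathbb EX^4\le3+8/p.$$
Cantelli's inequality gives $\Pr(X\le a)\ge a^2/(1+a^2)\ge p$.

For the upper tail, consider
$$(X-\tfrac12)(X+1)^2=X^3+\tfrac32X^2-\tfrac12.$$
Its mean is at least one. It is non-positive for $X\le\frac12$ and at most $4X^3$ for $X\ge\frac12$. Hölder's inequality therefore yields
$$1\le4\,(\mathbb EX^4)^{3/4}\Pr(X\ge\tfrac12)^{1/4},$$
so $\Pr(X\ge\frac12)\ge2\delta$. Thus (7) holds with $v_+=1+s/2$ and $v_-=1+as$. Since $2\rho\le4\sqrt y<4as$ and $\rho\le1-20a$,
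$$\rho\,(u_++u_-)=2\rho+\rho(\tfrac12+a)s<(\tfrac12-5a)s<u_+-u_-.$$

We now finish both cases together. Apply Lemma 1 to the two tails in (7). Except with probability $(8/\delta)e^{-\delta^5r^2/2304}$, the matrix $G^TBG$ has at least $\delta r$ eigenvalues $\ge u_+$ and at least $3pr/4$ eigenvalues $\le u_-$.

By (6), $G^TWG$ then has at least $\delta r$ eigenvalues $\ge\tau u_+$ and at least $pr/2$ eigenvalues $\le\tau u_-$. Inequality (8) says that $(1-\rho)u_+>(1+\rho)u_-$. Hence $\tau u_+>1+\rho$ or $\tau u_-<1-\rho$. In either event at least $\delta r$ eigenvalues lie outside $[1-\rho,1+\rho]$, and any sufficiently small $c_0$ works. ∎

## 4 The limit on excitatory transmission

In this section, we prove the main theorem. The argument uses only the rank of the map and the signs of its Gram matrix.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $C\ge3$ and $\gamma>0$ with the following property. Suppose that*
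$$d\le m,\qquad n\ge Cm,\qquad m\log(n/m)\le\gamma d^2.$$
*Choose $S$ uniformly among the $d$-dimensional subspaces of $\mathbb R^n$ containing $\mathbf 1$. With probability at least $1-1/d$,*
$$\rho(M,S)\ge(1-\varepsilon)\,\frac{2\sqrt{dm}}{d+m}$$
*for every matrix $M$ of rank at most $m$ such that $M^TM$ is entrywise non-negative. In particular, this holds for every excitatory $m\times n$ matrix.*

### 4.1 What the baseline forces

Put $r=d-1$, and let $S$ be spanned by $\mathbf 1$ and the columns of $G$. By rotation invariance, $S$ has the required distribution.

The hypotheses force $d\ge1/\gamma$, and we have $\rho_r\ge\sqrt{r/d}\,\rho_*(d,m)$. After renaming constants, it suffices to exclude distortion at most $(1-3\varepsilon)\rho_r$, where $\varepsilon<1/3$, under the assumptions
$$n\ge(12/\varepsilon)^2m,\qquad m\log(n/m)\le\gamma r^2.$$
We choose $\gamma<1$ last. The assumptions imply
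$$r\ge1/\gamma,\qquad m\le\gamma r^2,\qquad\log n\le\gamma r^2/m+2\log r. \tag{9}$$

Put $\mu=\sqrt{32\log n/r}$, which is at most one for small $\gamma$. Except with probability $2e^{-r/2}+2/n^2$, fact (F3) gives
$$\|G^TG/n-I\|\le6\sqrt{r/n}\le\varepsilon\rho_r/2 \tag{10}$$
and
$$\bigl|\|\mathbf g_i\|^2-r\bigr|\le\mu r,\qquad|\langle\mathbf g_i,\mathbf g_j\rangle|\le\mu r\quad(i\ne j). \tag{11}$$
For the inner products, apply the chi-square bound to the vectors $(\mathbf g_i\pm\mathbf g_j)/\sqrt2$.

Suppose that (10) and (11) hold, and that some $M$ as in the theorem has distortion at most $(1-3\varepsilon)\rho_r$. Scale $M$ so that $\alpha=1/n$, and put $W=M^TM$. Applying (1) to the range of $G$ and to $\mathbf 1$ gives
$$\|G^TWG-I\|\le(1-2\varepsilon)\rho_r,\qquad\sum_{i,j}W_{ij}=\|M\mathbf 1\|^2\le1+\rho_r\le2. \tag{12}$$

The entries of $W$ are non-negative, so (11) implies
$$(1-\rho_r)r\le\operatorname{tr}(G^TWG)=\sum_{i,j}W_{ij}\langle\mathbf g_i,\mathbf g_j\rangle\le r\operatorname{tr}W+2\mu r.$$
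Consequently,
$$\operatorname{tr}W\le2,\qquad\sum_{i\ne j}W_{ij}\le\beta,\qquad\text{where }\beta=2\rho_r+2\mu. \tag{13}$$
Thus an accurate map can place only a small total weight on overlaps between different axons.

### 4.2 Rounding to a small family

Take $c_0$ from Lemma 2, and put
$$\delta=\frac{c_0}{6},\qquad\zeta=\frac{\varepsilon\sqrt\delta}{30},\qquad h_1=\frac{\zeta^2}{m},\qquad h_2=\frac{\zeta^2}{m\beta}.$$

A number $x\ge0$ can be rounded at random to an adjacent multiple of $h$, with mean $x$ and variance at most $hx$. Holding $G$ and $W$ fixed, round the diagonal entries of $W$ with step $h_1$ and the entries above the diagonal with step $h_2$, all independently. Extend the result to a symmetric matrix $W_0$.

By (13), and because $\|\mathbf g_i\|^2\le2r$,
$$\mathbb E\|W_0-W\|_F^2\le\frac{3\zeta^2}{m},\qquad\mathbb E\bigl(\operatorname{tr}(W_0-W)\bigr)^2\le\frac{2\zeta^2}{m},$$
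$$\mathbb E\|G^T(W_0-W)G\|_F^2\le4r^2\cdot2h_1+16r^2\cdot\frac{\beta h_2}{2}=16\zeta^2ry.$$
The trace and the off-diagonal sum of $W_0$ have means at most $2$ and $\beta$.

Each of these five quantities exceeds six times its bound with probability at most $1/6$. Some outcome therefore satisfies
$$\operatorname{tr}W_0\le12,\qquad\sum_{i\ne j}(W_0)_{ij}\le6\beta, \tag{14}$$
$$\|W_0-W\|_F\le\frac{5\zeta}{\sqrt m},\qquad|\operatorname{tr}(W_0-W)|\le\frac{5\zeta}{\sqrt m}, \tag{15}$$
$$\|G^T(W_0-W)G\|_F\le10\zeta\sqrt{ry}. \tag{16}$$

Let $\mathcal N$ consist of the symmetric, entrywise non-negative matrices $W_0$ on this grid that satisfy (14), and that satisfy (15) with some $W'\succeq0$ of rank at most $m$ in place of $W$. Fix one such $W'$ for each $W_0\in\mathcal N$. Neither $\mathcal N$ nor these representatives depend on $G$.

To count $\mathcal N$, we use the bound
$$\#\Bigl\{\mathbf k\in\mathbb Z_{\ge0}^{\,q}\Bigm|\sum_ik_i\le N\Bigr\}=\binom{q+\lfloor N\rfloor}{q}\le\bigl[e(1+q/N)\bigr]^N. \tag{17}$$
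The diagonal holds at most $12m/\zeta^2$ grid units in $n$ positions. The upper triangle holds at most $3m\beta^2/\zeta^2$ units, with at most $n^2$ choices for each unit, including omission. Also,
$$m\beta^2\le32r+256\,m\log n/r.$$
Thus, with absolute constants $C_1$ and $C_2$,
$$\begin{aligned}
\log|\mathcal N|&\le\frac{C_1}{\zeta^2}\Bigl(m\log\frac nm+r\log n+\frac{m\log^2n}{r}\Bigr)\\
&\le\frac{C_2}{\zeta^2}\bigl(\gamma r^2+r\log^2r\bigr),
\end{aligned} \tag{18}$$
where the second inequality uses (9) and $m\ge r$.

### 4.3 Completing the proof

For a fixed $W_0\in\mathcal N$ with representative $W'$, consider two assertions:

- **(a)** At least $c_0r$ eigenvalues of $G^TW'G-I$ exceed $(1-\varepsilon)\rho_r$ in absolute value.
- **(b)** At most $4\delta r$ eigenvalues of $G^T(W_0-W')G$ exceed $20\zeta\sqrt{y/\delta}$ in absolute value.

Lemma 2 gives (a). Statement (5), applied to $B=W_0-W'$, gives (b), because
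$$|\operatorname{tr}B|+\frac{2s_B}{\sqrt\delta}\le\frac{5\zeta}{\sqrt m}+10\zeta\sqrt{\frac{r+1}{m\delta}}\le20\zeta\sqrt{y/\delta}.$$
For large $r$, both assertions hold except with probability $e^{-c_1r^2}$, where $c_1>0$ depends only on $\varepsilon$.

By (9) and (18), we can choose $\gamma$ so small that $|\mathcal N|\le e^{c_1r^2/2}$. Then (10), (11), and assertions (a) and (b) for all $W_0\in\mathcal N$ hold simultaneously, except with probability
$$2e^{-r/2}+2/n^2+e^{-c_1r^2/2}\le1/d.$$

On this event, suppose that a map $M$ as in Sect. 4.1 exists. Round $W=M^TM$ to $W_0\in\mathcal N$, and write
$$G^TW'G-I=(G^TWG-I)+G^T(W_0-W)G-G^T(W_0-W')G.$$
The first term is bounded by (12). By (16), the second has at most $\delta r$ eigenvalues exceeding $10\zeta\sqrt{y/\delta}$ in absolute value. The third is controlled by (b).

The left-hand side is therefore a matrix of rank at most $5\delta r<c_0r$ plus a matrix of norm at most
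$$(1-2\varepsilon)\rho_r+30\zeta\sqrt{y/\delta}\le(1-\varepsilon)\rho_r.$$
By (F1), this contradicts (a). Theorem 1 follows. ∎

### 4.4 The number of target neurons

For $0<\rho<1$, let $m_+(d,\rho)$ be the least $m$ such that every $d$-dimensional subspace of every $\mathbb R^n$ has an excitatory $m$-row map of distortion at most $\rho$. Define
$$F(\rho)=\Bigl(\frac{1+\sqrt{1-\rho^2}}{\rho}\Bigr)^2.$$
This is the value of $m/d\ge1$ at which $\rho_*(d,m)=\rho$.

**Corollary.** *If $\rho^2d\to\infty$, then*
$$m_+(d,\rho)=(1+o(1))\,F(\rho)\,d.$$
*For all $d\ge1$ and $0<\rho<1$, we have $m_+(d,\rho)=\Theta(\min\{d/\rho^2,\,d^2\})$, with absolute constants.*

*Proof.* Proposition 2 gives $m_+\le\min\{\lceil F(\rho)d\rceil,\,d(d+1)/2\}$, and injectivity requires $m_+\ge d$.

If $\rho^2d\to\infty$, then $m_+=o(d^2)$. For each fixed $\varepsilon$, Theorem 1 eventually applies with $m=m_+$ and $n=\lceil Cm_+\rceil$. It gives
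$$m_+\ge F\bigl(\min\{1,\rho/(1-\varepsilon)\}\bigr)\,d.$$
The function $\rho^2F(\rho)$ is continuous and at least one on $[0,1]$. Hence the ratio of this bound to $F(\rho)d$ tends to one as $\varepsilon\to0$, uniformly in $\rho$.

For the second claim, take $\varepsilon=1/2$. Either $m_+$ is at least a constant times $d^2$, or Theorem 1 applies and gives $\rho\ge\frac12\sqrt{d/m_+}$. ∎

**Example 2** (Ten percent distortion). At $\rho=0.1$ and large $d$, the worst subspaces need about $398d$ target neurons under excitatory transmission, compared with $d$ under signed transmission. The worst relative projection error at this distortion is $0.1005$, whereas the earlier bound gives $0.471$.

## 5 Transmission with inhibition

Say that $M$ has *excitatory excess* at least $\kappa$ if every row satisfies
$$\sum_iM_{ji}\ge\kappa\sum_i|M_{ji}|.$$
Excess one means pure excitation. A small excess allows excitation and inhibition almost to cancel. In this section, we locate the transition at order $1/\sqrt d$.

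**Theorem 2.**

*(i) Every $d$-dimensional subspace has a $d$-row map with distortion zero and excitatory excess at least $1/(5\sqrt d)$.*

*(ii) For every $\varepsilon\in(0,1)$ and $K\ge1$ there is $C'$ with the following property. Whenever $d\le m\le Kd$, there is a $d$-dimensional subspace on which every $m$-row map with excess at least $C'/\sqrt d$ has distortion at least $(1-\varepsilon)\rho_*(d,m)$.*

### 5.1 Tight balance permits exact transmission

We first prove (i). Let the columns of $V$ be an orthonormal basis of $S$. By (2) with $m=4d$, there is a matrix $R$ whose rows are positive multiples of distinct coordinate vectors, such that $A=RV$ has all its singular values in $[1,3]$.

Write $\mathbf s=R\mathbf 1=\mathbf s'+\mathbf s''$, with $\mathbf s'$ in the range of $A$ and $\mathbf s''$ orthogonal to it. Let $\mathbf f=d^{-1/2}(1,\ldots,1)^T\in\mathbb R^d$. Choose an orthogonal matrix $U$ with $UA^+\mathbf s=\|A^+\mathbf s\|\mathbf f$, where $A^+$ is the pseudoinverse. Put
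$$Y=UA^++\frac{\mathbf f\,(\mathbf s'')^T}{\|\mathbf s''\|},\qquad M=YR,$$
omitting the second term if $\mathbf s''=\mathbf 0$.

Then $MV=U$, so the distortion is zero. Each row of $M$ has sum
$$\frac{\|A^+\mathbf s\|+\|\mathbf s''\|}{\sqrt d}\ge\frac{\|\mathbf s\|}{3\sqrt d}.$$
The two terms of $Y$ have orthogonal row spaces, so each row of $Y$ has norm at most $\sqrt2$. By the Cauchy–Schwarz inequality, each row of $M$ has absolute sum at most $\sqrt2\,\|\mathbf s\|$. Since $3\sqrt2<5$, (i) follows. ∎

### 5.2 Loose balance gives no gain

We next prove (ii). If $d<(C')^2$, only the zero matrix has the required excess. We may therefore assume that $d$ is large.

As in Sect. 4.1, it suffices to exclude distortion at most $(1-3\varepsilon)\rho_r$ for $\varepsilon<1/3$. Use the same random subspace, with $n=\lceil(12/\varepsilon)^2m\rceil$. Both $n/r$ and $1/\rho_r$ are bounded in terms of $\varepsilon$ and $K$. We can thus fix $\zeta=\zeta(\varepsilon,K)>0$ such that
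$$2\zeta^2n<c_0r\,(\varepsilon\rho_r/3)^2. \tag{19}$$

Assume (10), and suppose that $M$ has excess at least $\kappa=C'/\sqrt d$ and distortion at most $(1-3\varepsilon)\rho_r$. After scaling, (12) holds, since its derivation used no sign condition. Hence
$$\sum_{j,i}|M_{ji}|\le\frac{\sqrt m\,\|M\mathbf 1\|}{\kappa}\le L,\qquad\text{where }L=\frac{\sqrt{2m}}{\kappa}.$$

Round each entry towards zero to a multiple of $h=\zeta^2/L$, obtaining $M_0$. Each squared error is at most $h|M_{ji}|$, so $\|M-M_0\|_F\le\zeta$.

Treating positive and negative parts separately, we count the possible $M_0$ by (17) with
$$q=2mn,\qquad N=L/h=\frac{2md}{(C'\zeta)^2}.$$
The logarithm of their number is $O\bigl(r^2(C')^{-2}\log C'\bigr)$, with a constant depending on $\varepsilon$ and $K$. For large $C'$, it is at most $c_0r^2/2$. Some $G$ therefore satisfies both (10) and the conclusion of Lemma 2 for every possible $W=M_0^TM_0$.

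For this $G$, at least $c_0r$ singular values $\sigma$ of $M_0G$ satisfy $|\sigma^2-1|>(1-\varepsilon)\rho_r$. By (12), each of them is at distance at least $\varepsilon\rho_r/3$ from every singular value of $MG$. Mirsky's inequality, $\sum_i(\sigma_i(A)-\sigma_i(A'))^2\le\|A-A'\|_F^2$ (Horn and Johnson, 2012), now gives
$$c_0r\,(\varepsilon\rho_r/3)^2\le\|(M-M_0)G\|_F^2\le2\zeta^2n.$$
This contradicts (19). ∎

## 6 Results

For fixed $\rho\in(0,1)$ and $d\to\infty$, the worst-case number of target neurons is as follows. In every case the map may be fitted to the subspace.

| Admissible maps | Target neurons |
|---|---|
| Arbitrary signs | $d$ |
| Excess at least $1/(5\sqrt d)$ | $d$ |
| Excess at least $\kappa\le1$, where $\kappa\sqrt d\to\infty$ | $(1+o(1))F(\rho)d$ |
| Excitatory | $(1+o(1))F(\rho)d$ |
| Excitatory, one synapse per target neuron | $(1+o(1))F(\rho)d$ |

The third row follows from Proposition 2 and Theorem 2(ii), exactly as in the Corollary. The last two rows remain valid for varying $\rho$ whenever $\rho^2d\to\infty$.

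By Proposition 1, these bounds carry over to the pointwise cone operations. If $m=o(d^2)$ and $m/d$ stays above a constant greater than one, the best worst-case relative projection error of an excitatory map is
$$(1+o(1))\,\frac{2\sqrt{dm}}{m-d}.$$

## 7 Discussion

### 7.1 Dimension reduction under sign constraints

Nelson and Nguyễn (2014) proved a lower bound of order $d/\rho^2$ for maps chosen without knowledge of the subspace. Fitted maps escape that bound, as the signed map $V^T$ shows.

Chandar (2008) and Allen-Zhu et al. (2014) are the closest predecessors on sign constraints. They bound the size of binary, non-negative or sign-consistent matrices that must serve all sparse vectors, or an input unknown in advance. The observation that non-negative entries accumulate on a flat input is already central there. We know of no earlier asymptotically sharp bound for a non-negative map fitted to one subspace.

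The exact case $\rho=0$ is closely related to completely positive factorization. For that problem, Barioli and Berman (2003) determined the maximal number of factors at rank $d\ge2$ to be $d(d+1)/2-1$.

### 7.2 Spectral sparsification

Batson et al. (2012) noted the connection between their constant and the extreme zeros of Laguerre polynomials. They also proved a lower bound of the right order for reweighting the complete graph. Srivastava and Trevisan (2018) showed that the constant is optimal to leading order in an online version of the vector problem.

Theorem 1, applied to the rows of an orthonormal basis matrix of $S$, removes the online restriction. For every fixed $m/d>1$, the constant in (2) is asymptotically optimal even when all vectors are known in advance and may be replaced by non-negative combinations. Our vectors do not come from graphs, so the theorem makes no claim about graph Laplacians.

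### 7.3 Origins of the methods

Testing a net of linear maps against Gaussian data follows Larsen and Nelson (2016). Concentration of spectra with exponent $r^2$ is familiar from Guionnet and Zeitouni (2000), and Lemma 1 is a version suited to arbitrary weights. The rounding is a form of Maurey's empirical method (Pisier, 1981). Rounding the diagonal and off-diagonal entries at different scales is what allows $m$ to reach a constant times $d^2$ without a logarithmic loss.

Proposition 1 adapts Wielandt's inequality (Horn and Johnson, 2012) to cones. Error bounds of this order are familiar in sketched least squares; see Pilanci and Wainwright (2015).

An inverse square-root scale for balance also appears in the work of van Vreeswijk and Sompolinsky (1996) on irregular activity, and of Rubin et al. (2017) on robust selectivity. There it is set by the number of inputs to a neuron. In Theorem 2 it is set by the dimension of the messages.

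### 7.4 Relays, filters and limitations

A product of excitatory matrices is excitatory. Theorem 1 therefore applies to a linear excitatory pathway of any depth, with $m$ equal to the width of its narrowest layer.

It also bounds the benefit of filter diversity, suggested by Nilsson, in one simple setting. Suppose that all axons carry real multiples of one sinusoid, and that each synapse is a first-order low-pass filter with non-negative gain. The steady-state responses of the synapses on one neuron then lie in one quadrant of a plane. The effective map has rank at most $2m$ and a non-negative Gram matrix. Such filters therefore save asymptotically at most a factor of two in the worst case.

The lower bounds concern linear transmission and the worst direction of a subspace containing the baseline. They do not cover non-linear codes, and Example 1 shows that special subspaces can be much cheaper. The constant $\gamma$ produced by the proof is very small, so the sharp formula is an asymptotic statement. When $\rho^2d$ stays bounded, we determine $m_+$ only up to constant factors.

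## 8 Conclusions

The estimate $O(d/\rho^2)$ used in Nilsson's theory can be attained by sparse excitatory maps fitted to the message subspace. When $\rho^2d\to\infty$, no excitatory linear map improves on it in the worst case, and the optimal leading constant is that of a Gaussian matrix. At fixed distortion, this limit persists under inhibition until the excess of excitation falls to order $1/\sqrt d$, where exact transmission by $d$ neurons becomes possible.

## References

Z. Allen-Zhu, R. Gelashvili, S. Micali, and N. Shavit. Johnson–Lindenstrauss compression with neuroscience-based constraints. arXiv:1411.5383, 2014.

Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Annals of Probability*, 16:863–875, 1988.

F. Barioli and A. Berman. The maximal cp-rank of rank $k$ completely positive matrices. *Linear Algebra and its Applications*, 363:17–33, 2003.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41:1704–1721, 2012.

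V. Chandar. A negative result concerning explicit matrices with the restricted isometry property. Preprint, 2008.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland, 2001.

A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electronic Communications in Probability*, 5:119–136, 2000.

R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2012.

K. G. Larsen and J. Nelson. The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction. In *Proceedings of ICALP*, 2016. arXiv:1411.2404.

V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1:457–483, 1967.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1:188–197, 1991.

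J. Nelson and H. L. Nguyễn. Lower bounds for oblivious subspace embeddings. In *Proceedings of ICALP*, 2014. arXiv:1308.3280.

M. N. P. Nilsson. Information processing by neuron populations in the central nervous system: A theory of the mathematical structure of data and operations. arXiv:2309.02332, 2023. Section numbers refer to the revised version.

M. Pilanci and M. J. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Transactions on Information Theory*, 61:5096–5115, 2015.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, 1981.

R. Rubin, L. F. Abbott, and H. Sompolinsky. Balanced excitation and inhibition are required for high-capacity, noise-robust neuronal selectivity. *PNAS*, 114:E9366–E9375, 2017.

N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. In *Proceedings of SODA*, 2018.

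C. van Vreeswijk and H. Sompolinsky. Chaos in neuronal networks with balanced excitatory and inhibitory activity. *Science*, 274:1724–1726, 1996.
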